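# How Many Responses Can Be Smoothed Jointly? A Sharp Threshold for Generalized Maximum Likelihood in Cubic Spline Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Guo and Brown (2000) fit splines jointly to correlated responses, and recommend generalized maximum likelihood (GML) for estimating the smoothing parameters together with the error covariance. We determine how far this method extends in the number of responses. Consider $p$ curves of bounded roughness observed at $n$ equally spaced points, with $p\le n^{1-\epsilon_0}$ for some fixed $\epsilon_0>0$ and with Gaussian errors whose covariance is well conditioned. The joint cubic spline tuned by GML attains the optimal rate $n^{-4/5}$ uniformly if and only if $p=O(n^{4/5})$. Beyond this range its worst-case error grows exponentially in $p/n^{4/5}$ until consistency is lost. When all responses share a fixed nonlinear curve there is a sharp threshold at an explicit multiple of $n^{4/5}\log n$. Below it the estimates are consistent, and above it almost all of them degenerate to straight lines, even if the errors are independent. If $p/n^{14/15}\to\infty$, the same collapse occurs for every collection of curves with uniformly bounded third derivatives. One data-driven constraint on the GML search restores the optimal rate throughout.

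**Keywords:** Empirical Bayes; Generalized maximum likelihood; High-dimensional covariance; Inconsistency; Penalized weighted least-squares; Seemingly unrelated regression.

## 1 Introduction

Responses measured on the same occasions, such as hormones assayed in the same blood samples, often have correlated errors. Since Zellner (1962) this has been a reason to fit their regression functions jointly. Wang, Guo and Brown (2000), hereafter WGB, developed such a method for smoothing splines. They proved that it improves on function-by-function smoothing in a Bayesian model with known parameters. For unknown parameters they compared three criteria by simulation and recommended GML. They worked with two responses and remarked that the methods carry over to more. Since an assay may report a great many quantities, it is natural to ask how many more.

For one response GML is well understood. Wahba (1985) derived its rates by studying the expected criterion. Szabó, van der Vaart and van Zanten (2013) analyzed the random maximizer in the white noise model, and Rousseau and Szabó (2017) gave a general theory of marginal likelihood selection. It is also known that serial correlation and trend are hard to separate (Wang 1998, Opsomer, Wang and Yang 2001). That difficulty is absent here, because both the true and the fitted errors are independent over time.

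Less is known for several responses. Lestari, Fatmawati and Budiantara (2020) studied asymptotic properties of multiresponse splines. Solnon, Arlot and Bach (2012) proved an oracle inequality for multi-task kernel regression, estimating the error covariance by minimal penalties rather than by likelihood. Rakitsch et al. (2013) and Gillberg et al. (2016) proposed models with structured noise, in which signal and noise compete to explain the data. Chen, Fan and Wang (2026) separated the oracle gain of multivariate kriging from the cost of estimating its parameters. We know of no previous result that locates the number of responses at which joint marginal likelihood fails.

We show that the failure occurs long before $p$ reaches $n$, in a range where the error covariance is easy to estimate. The reason can be described informally. Fitting one curve costs an amount of order $n^{1/5}$ in log likelihood, and this cost is paid for each response. Treating a shape common to all responses as noise requires one large eigenvalue in the error covariance. This costs an amount of order $n\log p$, but it is paid only once. The second explanation is therefore preferred when $pn^{1/5}$ is large compared with $n\log p$.

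Two obstacles stand between this comparison and a theorem. The criterion has of order $p^2$ free parameters, and near the threshold the gain from fitting them to noise is much larger than either cost. Also, the search includes nearly singular covariances and nearly interpolating splines. We overcome both with an approximation to the criterion that holds over the whole parameter space.

Section 2 gives the model, this approximation, and upper and lower bounds on the error with matching exponents. Section 3 establishes the collapse of the estimates, and section 4 gives a remedy. Section 5 is a discussion. All proofs are in the Appendix.

## 2 Models and Estimation

### 2.1 Multiresponse Models

Let $t_i=i/n$ and $f=(f_1,\dots,f_p)^T$. We observe
$$y_i=f(t_i)+\epsilon_i,\qquad \epsilon_i\overset{iid}{\sim}\mathrm N_p(0,\Sigma_0),\qquad i=1,\dots,n. \tag{1}$$
Each $f_k$ belongs to the Sobolev space $W_2$ of functions on $[0,1]$ with finite roughness $J(f_k)=\int_0^1(f_k'')^2$. The quantities $p$, $\Sigma_0$ and $f$ may depend on $n$. The following assumptions hold throughout.

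* **(A1)** $1\le p\le n^{1-\epsilon_0}$ for a fixed $\epsilon_0>0$.
* **(A2)** The eigenvalues of $\Sigma_0$ lie in a fixed compact subset of $(0,\infty)$.
* **(A3)** $J(f_k)\le Q$ for all $k$, for a fixed $Q>0$.

Statements proved for every such sequence of models are automatically uniform over these models. Put $N=n-2$ and $K=n^{1/5}$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\preceq$ for the positive semi-definite order. Positive constants $c$ and $C$ do not depend on $n$ or $p$ and may change from line to line.

### 2.2 Estimation of the Functions

Let $\Sigma$ be positive definite and $B=\mathrm{diag}(b_1,\dots,b_p)$ with $b_k\ge0$. The joint spline $\hat f$ minimizes
$$\sum_{i=1}^n(y_i-f(t_i))^T\Sigma^{-1}(y_i-f(t_i))+\sum_{k=1}^pJ(f_k)/b_k. \tag{2}$$
When $b_k=0$ the $k$th function is required to be linear, and $0/0$ is read as $0$. In the notation of WGB, $\Sigma$ is the block of $\theta W^{-1}$ for one time point and $b_k=\theta/\lambda_k$.

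We use the basis of Demmler and Reinsch (1975). The natural cubic spline interpolating $v\in R^n$ has roughness $v^T\Omega v$, and no interpolant has less. The null space of $\Omega$ corresponds to linear functions. Write its other eigenvalues as $1/d_1\le\dots\le1/d_N$. Then
$$cnj^{-4}\le d_j\le Cnj^{-4},\qquad d_j\sim n(\pi j)^{-4}\ \text{ if } j\to\infty,\ j/n\to0. \tag{3}$$
Projecting each response on the $j$th orthonormal eigenvector gives
$$z_j=\theta_j+e_j,\qquad e_j\overset{iid}\sim\mathrm N_p(0,\Sigma_0),\qquad \sum_{j=1}^N\theta_{jk}^2/d_j\le Q.$$
The solution of (2) reproduces the linear part of the data, and its other coefficients are
$$\hat\theta_j=d_jBV_j^{-1}z_j,\qquad V_j=\Sigma+d_jB. \tag{4}$$
We measure its error by
$$L_n=\frac1{np}\sum_{i=1}^n|\hat f(t_i)-f(t_i)|^2 .$$
For a single curve satisfying (A3), the optimal rate is $n^{-4/5}$ (Stone 1982).

### 2.3 Estimation of the Parameters

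The GML method minimizes
$$\Phi(\Sigma,B)=\sum_{j=1}^N\{\log\det V_j+z_j^TV_j^{-1}z_j\} \tag{5}$$
over all $\Sigma$ and $B$ as above. For $p=2$, profiling out a common scale factor gives an increasing function of criterion (10) of WGB. To avoid questions of existence, we call any pair with $\Phi\le\inf\Phi+1$ a *GML estimate*. Our statements hold simultaneously for all such pairs.

Let $S=N^{-1}\sum_je_je_j^T$ be the unobserved sample covariance of the errors. For positive definite $P$ put $D(P)=\operatorname{tr}P-\log\det P-p\ge0$. Define
$$\Psi(\Sigma,B)=\mathcal D+\mathcal B,\qquad \mathcal D=\sum_jD(S^{1/2}V_j^{-1}S^{1/2}),\qquad \mathcal B=\sum_j\theta_j^TV_j^{-1}\theta_j .$$

**Lemma 1** *There is a sequence $\epsilon_n\to0$ such that, with probability tending to one,*
$$|\Phi(\Sigma,B)-N\log\det S-Np-\Psi(\Sigma,B)|\le\epsilon_n\{\Psi(\Sigma,B)+pK\}$$
*for all positive definite $\Sigma$ and all nonnegative diagonal $B$.*

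Approximating GML by a Kullback–Leibler divergence is a familiar idea in the univariate work cited above. Here the divergence is centered at $S$ instead of $\Sigma_0$, which removes the effect of order $p^2$ due to fitting $\Sigma$.

### 2.4 Properties of the Joint Estimates

Put $c_*=3\sqrt2/4$ and $G(A)=\operatorname{tr}\{(\Sigma_0^{-1/2}A\Sigma_0^{-1/2})^{1/4}\}$. Define
$$\tau_n=\inf_A\{Q\operatorname{tr}A^{-1}+c_*G(A)\},\qquad x_n=n^{-4/5}\tau_n, \tag{6}$$
where $A$ ranges over positive diagonal matrices. By (A2), $G(A)\asymp\sum_ka_k^{1/4}$. Hence $\tau_n\asymp p$ and $x_n\asymp p/n^{4/5}$. When $\Sigma_0=\sigma^2I$,
$$x_n=\kappa\,(Q/\sigma^2)^{1/5}\,p/n^{4/5},\qquad \kappa=5(3\sqrt2/16)^{4/5}\approx1.729. \tag{7}$$

**Theorem 1** *Assume (A1)–(A3), fix $\eta\in(0,1)$, and let $\hat f$ be the joint spline tuned by GML.*

*(a) With probability tending to one,*
$$L_n\le Cn^{-4/5}e^{(1+\eta)x_n}.$$

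*(b) If $x_n\to\infty$, there are functions $g_n$ with $J(g_n)=Q$ such that, when $f_1=\dots=f_p=g_n$, with probability tending to one,*
$$L_n\ge c\min\{1,\ n^{-4/5}e^{(1-\eta)x_n}\}.$$
*Here $c$ may depend on $\eta$.*

Thus $L_n=O_P(n^{-4/5})$ uniformly under (A3) if and only if $p=O(n^{4/5})$. This justifies the recommendation of WGB in terms of rate for two responses, and for many more. On the other hand, if $x_n/\log n\to\gamma\in(0,4/5)$, the worst-case error is $n^{-4/5+\gamma+o(1)}$ in probability. On the scale $n^{4/5}\log n$, the exponent in the rate deteriorates linearly with the number of responses.

## 3 Collapse of the Joint Estimates

We say that the estimates *collapse* if, for every $\varepsilon>0$,
$$p^{-1}\#\{k:J(\hat f_k)>\varepsilon\}\to0\quad\text{in probability}.$$
By (3), the mean squared distance at the design points between $\hat f_k$ and the least-squares line for response $k$ is at most $CJ(\hat f_k)$. Collapse therefore means that almost all the fitted curves are asymptotically straight lines.

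The functions in Theorem 1(b) depend on $n$. For a fixed function the transition is abrupt.

**Theorem 2** *Assume (A1) and (A2). Let $f_1=\dots=f_p=g$, where $g\in W_2$ is fixed and not linear, and take $Q=J(g)$ in (6). Let $\hat f$ be tuned by GML.*

*(a) If $\limsup x_n/\log n<4/5$, then $L_n\to0$ in probability.*

*(b) If $\liminf x_n/\log n>4/5$, then the estimates collapse, and $L_n\ge c$ with probability tending to one.*

For $\Sigma_0=\sigma^2I$ the critical number of responses is
$$p_*=\frac4{5\kappa}\Big(\frac{\sigma^2}{J(g)}\Big)^{1/5}n^{4/5}\log n,\qquad \frac4{5\kappa}\approx0.463. \tag{8}$$
A stronger signal makes the collapse occur *earlier*. The simulation reported by WGB has $n=100$ and $\sigma=0.1$, and its first function is $\sin2\pi t$. At these values (8) is about 9. This is only the value of an asymptotic formula, but it suggests that the threshold need not be large.

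Function-by-function smoothing has no such threshold. Applying Theorem 1(a) with $p=1$ to each response shows that all but a vanishing proportion of the marginal GML fits have error at most $Cn^{-4/5}$, with probability tending to one.

Collapse does not require the curves to be equal. For somewhat larger $p$, smoothness alone forces it.

**Theorem 3** *Assume (A1)–(A3). The estimates tuned by GML collapse in each of the following cases.*

*(a) Modulo linear functions, $f_1,\dots,f_p$ lie in a space of dimension $r\ge1$, and $p/(rn^{4/5}\log n)\to\infty$.*

*(b) For a fixed integer $\nu\ge3$, $\max_k\sup_t|f_k^{(\nu)}(t)|\le C$, and $p/n^{(4\nu+2)/(5\nu)}\to\infty$.*

Part (a), with $r=2$, covers circadian curves $\mu_k+\alpha_k\cos2\pi(t-s_k)$ with bounded amplitudes and arbitrary phases. For fixed $r$, Theorem 1(a) shows that the estimates are consistent when $p=o(n^{4/5}\log n)$, so the order in (a) is correct. In part (b) the exponent is $14/15$ for $\nu=3$, and it decreases to $4/5$ as $\nu$ grows. No relationship among the curves is assumed there.

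## 4 A Capped GML Method

The proofs show that the loss of rate is caused by a large eigenvalue of the fitted covariance. High frequencies reveal that such an eigenvalue is spurious, as in the variance estimation of Rice (1984). Let $\tilde S$ be the average of $z_jz_j^T$ over $j>N/2$. A *capped GML estimate* minimizes $\Phi$, to within one, subject to
$$\|\Sigma+d_NB\|\le2\|\tilde S\|. \tag{9}$$
This requires no knowledge of $Q$ or $\Sigma_0$.

**Theorem 4** *Under (A1)–(A3), the joint spline tuned by capped GML satisfies $L_n\le Cn^{-4/5}$ with probability tending to one.*

## 5 Discussion

Our results are compatible with the efficiency theorem of WGB, which treats the parameters as known and averages over independent priors for the curves. They concern the further step of estimating an unrestricted covariance from the same likelihood. That likelihood has only one place to put dependence between responses, namely the errors. Many smooth curves are necessarily close to linearly dependent, and eventually GML attributes this dependence to noise.

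We have treated cubic splines, equal spacing and Gaussian errors. The theorems concern global minimization of the criterion, and a local search could stop elsewhere. We have not determined the behavior exactly at the threshold (8), or whether the exponent in Theorem 3(b) is best possible. The two cross validation criteria of WGB, and priors that correlate the curves, would need separate analyses.

## 6 Appendix

### Proof of (3)

Let $\Delta$ be the $n\times N$ matrix of second differences, and let $T_0$ be the $N\times N$ tridiagonal matrix with entries $(-1,2,-1)$. Then $\Omega=n^3\Delta(I-T_0/6)^{-1}\Delta^T$ (Green and Silverman 1994, section 2.1). The matrix $\Delta^T\Delta-T_0^2$ is positive semi-definite of rank two, and $T_0$ has eigenvalues $l_j=4\sin^2\{\pi j/(2N+2)\}$. Put $\omega_j=n^3l_j^2/(1-l_j/6)$. Interlacing gives $\omega_j\le1/d_j$ for all $j$, and $1/d_j\le\omega_{j+2}$ for $j\le N-2$. Together with $\|\Omega\|\le48n^3$, this proves (3). ∎

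### Proof of Lemma 1

We first standardize by $S$. Put
$$u_j=S^{-1/2}e_j,\qquad \vartheta_j=S^{-1/2}\theta_j,\qquad \bar B=S^{-1/2}BS^{-1/2},\qquad \delta_j=d_j-d_N/2\in[d_j/2,d_j],$$
$$\Sigma_*=S^{-1/2}(\Sigma+\tfrac12d_NB)S^{-1/2},\qquad P=\Sigma_*^{-1},\qquad D=D(P),$$
$$P_j=(\Sigma_*+\delta_j\bar B)^{-1}=S^{1/2}V_j^{-1}S^{1/2},\qquad H_j=P-P_j\succeq0,$$
$$\mathcal A=\sum_j\operatorname{tr}H_j,\qquad\hat{\mathcal A}=\sum_ju_j^TH_ju_j .$$
Since $\sum_ju_ju_j^T=NI$, we have the identity
$$\Phi-N\log\det S-Np-\Psi=\mathcal A-\hat{\mathcal A}+2\sum_j\vartheta_j^TP_ju_j. \tag{10}$$

The singular values of an $N\times p$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek 2001). We may therefore work on the event $\|S-\Sigma_0\|\le n^{-\epsilon_0/4}$. Three auxiliary lemmas are needed. Write $\varphi(t)=t-1-\log t$, so that $D$ is the sum of $\varphi$ over the eigenvalues of $P$.

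**Lemma 2** *For all $(\Sigma,B)$, $\ \mathcal A+ND\le C(\mathcal D+p)$.*

[Proof] Let $\alpha_k$ and $v_k$ be the eigenvalues and orthonormal eigenvectors of $P^{1/2}\bar BP^{1/2}$. Since $\delta_N\bar B\preceq\Sigma_*$, we have $\delta_N\alpha_k\le1$. Put $w_k=v_k^TPv_k$ and $q_{jk}=w_k/(1+\delta_j\alpha_k)$. Then $\operatorname{tr}P_j=\sum_kq_{jk}$, and Hadamard's inequality gives $\det P_j\le\prod_kq_{jk}$. Hence
$$\mathcal D\ge\sum_{j,k}\varphi(q_{jk}),\qquad \mathcal A=\sum_{j,k}(w_k-q_{jk}).$$

Fix $k$, drop it from the notation, and set $\ell=(n\alpha)^{1/4}\le CN$. By (3), $\delta_j\alpha\asymp(\ell/j)^4$, so $\sum_j(w-q_j)\le Cw\ell$. For $j\ge N/2$ we have $q_j\ge cw$. If $w$ exceeds a sufficiently large constant, these indices give $\sum_j\varphi(q_j)\ge cwN\ge cw\ell$. Otherwise $q_j\le1/2$ for $j\le c\ell$, and so $\sum_j\varphi(q_j)\ge c\ell-C$. In both cases $\sum_j(w-q_j)\le C\{\sum_j\varphi(q_j)+1\}$. Summing over $k$ bounds $\mathcal A$.

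Finally, $P_j\preceq P$ implies $D\le D(P_j)+\operatorname{tr}H_j$. Thus $ND\le\mathcal D+\mathcal A$. ∎

For $s>0$ define
$$T=\sqrt s\,P^{1/2}\bar B^{1/2},\qquad\Gamma(s)=(I+TT^T)^{-1},\qquad\Lambda(s)=\Gamma(s)T.$$
Let $\Gamma^0$ and $\Lambda^0$ be the same matrices with $P$ replaced by $I$. These do not depend on $\Sigma$. Put $X=P^{1/2}\Lambda$ and $Y=P^{1/2}\Gamma-\Gamma^0$. Since $-s\Gamma'=\Lambda\Lambda^T=\Gamma-\Gamma^2$,
$$P_j=P^{1/2}\Gamma(\delta_j)P^{1/2},\qquad H_j=\int_0^{\delta_j}X(s)X(s)^T\,\frac{ds}s. \tag{11}$$

**Lemma 3** *For all $(\Sigma,B)$ and $s>0$,*
$$|P^{1/2}-I|\le\sqrt D,\qquad |X-\Lambda^0|\le3\sqrt D,\qquad|Y|\le3\sqrt D,\qquad|sY'|\le5\sqrt D.$$

[Proof] The first bound follows from $(\sqrt t-1)^2\le\varphi(t)$.

Let $\Pi$ be the orthogonal projection of $R^{2p}$ onto the kernel of the block matrix $[I,\ T]$, and let $\Pi^0$ be its counterpart for $P=I$. The first block row of $I-\Pi$ is $[\Gamma,\ \Lambda]$. In particular $\|\Gamma\|\le1$ and $\|\Lambda\|\le1$. Both projections have rank $p$, and $\mathrm{diag}(P^{1/2},I)$ maps the range of $\Pi^0$ onto that of $\Pi$. Therefore
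$$|\Pi-\Pi^0|^2=2|(I-\Pi)\Pi^0|^2=2|(I-\Pi)\,\mathrm{diag}(I-P^{1/2},0)\,\Pi^0|^2\le2D.$$
So $|\Gamma-\Gamma^0|$ and $|\Lambda-\Lambda^0|$ are at most $\sqrt{2D}$. The remaining bounds follow from the triangle inequality and $-sY'=X\Lambda^T-\Lambda^0(\Lambda^0)^T$. ∎

Let $U_m$ be the matrix with rows $u_1^T,\dots,u_m^T$. Put
$$\xi=\sqrt{p\log n},\qquad m_0=\lfloor K/\log n\rfloor,\qquad h^2=\sum_{j>m_0}|\vartheta_j|^2.$$
By (3) and (A3), $h^2\le Cpd_{m_0+1}\le CpK\log^4n$.

**Lemma 4** *With probability tending to one, the following hold for all $m\le N$, all nonnegative diagonal $B$ and all $s>0$.*

*(i) $\big||U_mM|-\sqrt m\,|M|\big|\le C\xi|M|$ for every matrix $M$ with $p$ rows.*

*(ii) $\big||U_mM|-\sqrt m\,|M|\big|\le C\xi$ for $M=I$ and for $M=\Lambda^0(s)$.*

*(iii) $\big|\sum_{m_0<j\le m}\vartheta_ju_j^T\big|\le C\xi h$ and $\big|\sum_{j>m_0}\vartheta_j^T\Gamma^0(\delta_j)u_j\big|\le C\xi h$.*

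[Proof] Condition on $S$. By orthogonal invariance, $U_N/\sqrt N$ is distributed as the first $p$ columns of a Haar matrix in $SO(N)$. Concentration on that group (Meckes 2019, Chapter 5) states that if $F$ is $l$-Lipschitz in the Frobenius norm, then
$$\Pr\{|F(U_N)-\mathrm EF(U_N)|>tl\}\le2e^{-ct^2}.$$
This implies $\operatorname{Var}F\le Cl^2$. For $F\ge0$, therefore, $\mathrm EF$ is within $Cl$ of $(\mathrm EF^2)^{1/2}$.

We have $\mathrm Eu_j=0$, $\mathrm Eu_ju_j^T=I$, and $\mathrm Eu_iu_j^T=0$ for $i\ne j$. Thus $|U_mM|$ has mean square $m|M|^2$ and Lipschitz constant $\|M\|$. The norm of the first sum in (iii) has mean square at most $ph^2$, and the second sum has mean zero. Both are $h$-Lipschitz. Taking $t$ to be a large multiple of $\xi$ permits a union bound over $n^{Cp}$ such functions. It remains to reduce to that many.

For (i), use a $1/n$-net of the unit sphere with at most $(3n)^p$ points. Since $\|U_m\|\le\sqrt N$, the bound extends to all vectors. It extends to matrices by applying it to each column.

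For (ii) and (iii), let $\iota_k$ be the $k$th coordinate vector. The identity
$$sb_k(S+sB)^{-1}\iota_k=\iota_k-(S+sB)^{-1}S\iota_k$$
and the bound $\|(S+sB)^{-1}\|\le C$ give $|(S+sB)^{-1}\iota_k|\le C/(1+sb_k)$. As $\Gamma^0(s)=S^{1/2}(S+sB)^{-1}S^{1/2}$, it follows that
$$\Big\|\frac{\partial\Gamma^0(s)}{\partial b_k}\Big\|\le\frac{Cs}{(1+sb_k)^2}\le\frac{Cn^3}{(1+b_k)^2},\qquad s\in\{1,\delta_1,\dots,\delta_N\}.$$
Round each $1/(1+b_k)$ up to a multiple of $n^{-7}$. This leaves $n^{7p}$ choices of $B$, and changes each of these matrices $\Gamma^0(s)$ by at most $Cn^{-3}$ in operator norm. The second sum in (iii) changes by at most $Cn^{-3}h\sqrt{Np}\le Ch$.

In (ii) we may take $s=1$, because $\Lambda^0$ depends on $s$ and $B$ only through $sB$. Since $\Lambda^0(\Lambda^0)^T=\Gamma^0-(\Gamma^0)^2$, rounding changes $|U_m\Lambda^0|^2$ and $m|\Lambda^0|^2$ by at most $CNpn^{-3}\le C$. ∎

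We now bound the right side of (10) on the event of Lemma 4. All estimates are uniform in $(\Sigma,B)$. Put $Z=\Psi+pK$ and $m_1=\lceil\sqrt{pN}\rceil$. By (A1), Lemma 2 and Lemma 4(i),
$$\xi^2=o(m_1),\qquad m_1\log n=o(N),\qquad\|U_{m_1}\|\le C\sqrt{m_1},\qquad\mathcal A+ND\le CZ.$$

*The quadratic term.* Let $m(s)=\#\{j:\delta_j>s\}$. By (11),
$$\hat{\mathcal A}=\int_0^{\delta_1}|U_{m(s)}X(s)|^2\frac{ds}s,\qquad\mathcal A=\int_0^{\delta_1}m(s)|X(s)|^2\frac{ds}s.$$
If $m\ge m_1$, Lemma 4(i) gives $|U_mX|=(1+o(1))\sqrt m|X|$. If $m<m_1$, Lemmas 3 and 4(ii) give
$$\big||U_mX|-\sqrt m|X|\big|\le C(\xi+\sqrt{m_1D}).$$
The second case occurs only for $s\in[\delta_N,\delta_1]$, a set of $ds/s$-measure $O(\log n)$. By Minkowski's inequality,
$$\big|\hat{\mathcal A}^{1/2}-\mathcal A^{1/2}\big|\le o(1)\mathcal A^{1/2}+C\sqrt{\log n}\,(\xi+\sqrt{m_1D})=o(\sqrt Z).$$
Consequently
$$|\hat{\mathcal A}-\mathcal A|=o(Z),\qquad\hat{\mathcal A}\le CZ. \tag{12}$$

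*The cross term at low frequencies.* For any sequence $m=o(K)$,
$$\sum_{j\le m}u_j^TP_ju_j\le|U_mP^{1/2}|^2\le2|U_m|^2+2\|U_m\|^2D\le C(mp+\xi^2+m_1D)=o(Z). \tag{13}$$
Since $\sum_j\vartheta_j^TP_j\vartheta_j=\mathcal B\le Z$, the Cauchy–Schwarz inequality gives $\sum_{j\le m_0}\vartheta_j^TP_ju_j=o(Z)$.

*The cross term at the other frequencies.* For $j>m_0$ write
$$P_j=\Gamma^0(\delta_j)+Y(\delta_j)+P^{1/2}\Gamma(\delta_j)(P^{1/2}-I).$$
By Lemma 4(iii), the first part contributes at most $C\xi h\le Cp\sqrt K\log^{5/2}n=o(Z)$.

By Lemma 3, $|Y(\delta_N)|+\sum_{j<N}|Y(\delta_j)-Y(\delta_{j+1})|\le C\sqrt D\log n$. Summation by parts and Lemma 4(iii) bound the contribution of the second part by
$$C\xi h\sqrt D\log n\le C(p/N)^{1/2}(\log n)^{7/2}Z=o(Z).$$

For the third part, $\Gamma^2\preceq\Gamma$ shows that the indices $j\le m_1$ contribute at most
$$\sqrt{\mathcal B}\,|U_{m_1}(P^{1/2}-I)|\le C\sqrt{Zm_1D}=o(Z).$$
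Also $\sum_{j>m_1}|\vartheta_j|^2\le Cpn/m_1^4\le C$. The indices $j>m_1$ therefore contribute at most
$$C\|P^{1/2}\|\sqrt{ND}\le C(1+\sqrt D)\sqrt{ND}\le C(\sqrt Z+Z/\sqrt N)=o(Z).$$
The right side of (10) is thus $o(Z)$, which proves Lemma 1. ∎

### Proof of Theorem 1

The linear part of the fit contributes to $npL_n$ the squared norms of two $\mathrm N_p(0,\Sigma_0)$ vectors. Their sum is at most $pK$ with probability tending to one. From now on we work on the intersection of this event with those used for Lemma 1, and the arguments are deterministic. A hat on $\Psi$ denotes its value at a GML estimate.

Let $\chi(\mu)=\log\mu+1/\mu-1$ for $\mu\ge1$, and $\chi(\mu)=0$ otherwise. This function is nondecreasing, and $\log\mu-1\le\chi(\mu)\le\varphi(1/\mu)$ for $\mu>0$. For any nonnegative $\eta_n\to0$,
$$\frac1K\sum_j\chi(1-\eta_n+\delta_j\beta/K)\to\int_0^\infty\chi\big(1+\beta(\pi v)^{-4}\big)dv=c_*\beta^{1/4}, \tag{14}$$
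and the same holds with $d_j$ in place of $\delta_j$. The limit follows from (3) by dominated convergence, with $j=\lceil Kv\rceil$. Its value follows from
$$\int_0^\infty\log(1+v^{-4})dv=\pi\sqrt2,\qquad\int_0^\infty(1+v^4)^{-1}dv=\pi\sqrt2/4.$$
The sums are monotone in $\beta$ and the limit is continuous, so the convergence is uniform on bounded sets of $\beta\ge0$.

We evaluate $\Psi$ at two kinds of parameters. The first fits the curves. If $A$ is positive diagonal with bounded entries, then (14) and $V_j\succeq d_jA/K$ give
$$\Psi(S,A/K)\le K\{c_*G(A)+Q\operatorname{tr}A^{-1}\}+o(pK). \tag{15}$$
Truncating the entries of an arbitrary $A$ at a constant $\bar a$ increases the expression in braces by at most $pQ/\bar a$. Letting $\bar a\to\infty$ after $n\to\infty$ shows that $\inf\Psi\le K\tau_n+o(pK)$. Since $K\tau_n=nx_n\asymp pK$, Lemma 1 yields
$$\hat\Psi\le\inf\Psi+o(pK)\le(1+o(1))nx_n\le CpK. \tag{16}$$

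The second kind treats the curves as noise. Let $\mu_1\ge\dots\ge\mu_p$ be the eigenvalues of $n^{-1}\sum_j\theta_j\theta_j^T$. Their sum is at most $pQd_1/n\le Cp$. At $B=0$ and $\Sigma=S+N^{-1}\sum_j\theta_j\theta_j^T$, the trace terms in $\Psi$ cancel and $\Psi=N\log\det(S^{-1}\Sigma)$. Hence
$$\hat\Psi\le N\sum_i\log(1+C\mu_i)+o(pK). \tag{17}$$

**Lemma 5** *If $\Psi(\Sigma,B)\le CpK$, the corresponding fit satisfies $L_n\le Cn^{-4/5}(1+\|\Sigma_*\|)$.*

[Proof] Put $\bar\Sigma=S^{-1/2}\Sigma S^{-1/2}$. By (4) and $\delta_j\bar BP_j=\Sigma_*H_j$,
$$S^{-1/2}(\hat\theta_j-\theta_j)=-\bar\Sigma P_j\vartheta_j+(d_j/\delta_j)\Sigma_*H_ju_j.$$
Since $\bar\Sigma\preceq\Sigma_*\preceq P_j^{-1}$ and $0\preceq H_j\preceq\Sigma_*^{-1}$,
$$|\bar\Sigma P_j\vartheta_j|^2\le\|\Sigma_*\|\,\vartheta_j^TP_j\vartheta_j,\qquad|\Sigma_*H_ju_j|^2\le\|\Sigma_*\|\,u_j^TH_ju_j.$$
Thus $npL_n\le pK+C\|\Sigma_*\|(\mathcal B+\hat{\mathcal A})$, and (12) completes the proof. ∎

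As $P_j^{-1}\succeq\Sigma_*$, we have $\mathcal D\ge N\chi(\|\Sigma_*\|)$. Therefore $\|\Sigma_*\|\le\exp(1+\Psi/N)$. Lemma 5 and (16) prove part (a).

For part (b) we need a finer lower bound on $\mathcal D$. It shows that the cost of a large eigenvalue and the cost of fitting curves add.

**Lemma 6** *Suppose $p\to\infty$ and $\Psi(\Sigma,B)\le CpK$. Fix $\bar a>0$, and let $A$ be diagonal with entries $a_k=\min(Kb_k,\bar a)$. Then*
$$\mathcal D\ge N\chi(\|\Sigma_*\|)+c_*KG(A)-o(pK).$$

[Proof] Take $\eta_n=1/\log n$, and let $r$ be the number of eigenvalues of $\Sigma_*$ below $1-\eta_n$. Each contributes at least $c\eta_n^2$ to $D$. By Lemma 2, $r\le C(pK/N)\log^2n=o(p)$.

Let $\beta_1\ge\dots\ge\beta_p$ be the eigenvalues of $S^{-1/2}AS^{-1/2}$. They are bounded, and $\sum_i\beta_i^{1/4}=G(A)+o(p)$. Adding a positive semi-definite matrix of rank $r$ to $\Sigma_*$ makes it at least $(1-\eta_n)I$. By Weyl's inequality, the $i$th largest eigenvalue of $P_j^{-1}$ is therefore at least $1-\eta_n+\delta_j\beta_{i+r}/K$ for $i\le p-r$. The largest is also at least $\|\Sigma_*\|$. Hence
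$$\mathcal D\ge N\chi(\|\Sigma_*\|)+\sum_{i=r+2}^p\sum_j\chi(1-\eta_n+\delta_j\beta_i/K).$$
Now apply (14) and use $r+1=o(p)$. ∎

**Lemma 7** *For each $\eta>0$ there is $\zeta>0$ with the following property. Suppose that $p\to\infty$, $m=o(K)$, $\Psi(\Sigma,B)\le(1-\eta)K\tau_n$, and*
$$\sum_{j\le m}\theta_{jk}^2/d_j\ge(1-\zeta)Q\quad\text{for every }k. \tag{18}$$
*Then the corresponding fit satisfies $L_n\ge cm^{-4}$ for large $n$.*

[Proof] Let $0<\zeta<1/6$. By (3), it suffices to rule out
$$\sum_{j\le m}|\hat\theta_j-\theta_j|^2/d_j\le\zeta^3pQ .$$
Suppose this holds. Call $k$ good if its contribution to the sum is at most $\zeta^2Q$. At most $\zeta p$ indices are not good. For good $k$, (18) and the triangle inequality give $\sum_{j\le m}\hat\theta_{jk}^2/d_j\ge(1-3\zeta)Q$, and in particular $b_k>0$. From (4), $d_jB\preceq V_j$ and (13),
$$(1-3\zeta)Q\sum_{k\text{ good}}\frac1{b_k}\le\sum_{j\le m}z_j^TV_j^{-1}z_j\le\mathcal B+o(pK).$$

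Take $A$ as in Lemma 6 with $\bar a=1/\zeta$. Form $A'$ by replacing its entries at indices that are not good by 1. Then
$$\operatorname{tr}(A')^{-1}\le\sum_{k\text{ good}}\frac1{Kb_k}+2\zeta p,\qquad G(A')\le G(A)+C\zeta^{3/4}p.$$
The second inequality follows by interlacing, because $A'-A$ has rank at most $\zeta p$ and $\|A'\|\le1/\zeta$. Using $A'$ in (6) and applying Lemma 6, we obtain
$$K\tau_n\le\frac{\mathcal B}{1-3\zeta}+\mathcal D+C\zeta^{3/4}pK+o(pK)\le(1-\eta)K\tau_n+C\zeta^{3/4}pK+o(pK),$$
where $C$ does not depend on $\zeta$. Since $\tau_n\ge cp$, this is impossible for small $\zeta$ and large $n$. ∎

To prove part (b), put $\rho_n=\min\{1,n^{-4/5}e^{(1-\eta)x_n}\}$ and $m=\lceil\rho_n^{-1/4}\rceil$. As $x_n\to\infty$, we have $p\to\infty$ and $m=o(K)$. Let $g_n$ be the natural spline whose only nonzero coefficient is the $m$th, equal to $\sqrt{Qd_m}$. Then $J(g_n)=Q$, and (18) holds for every $\zeta$. The only nonzero eigenvalue in (17) is
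$$\mu_1=pQd_m/n\le Cp\rho_n\le Cx_ne^{(1-\eta)x_n}.$$
Hence $\hat\Psi\le(1-\eta+o(1))nx_n\le(1-\eta/2)K\tau_n$ for large $n$. Lemma 7 gives $L_n\ge cm^{-4}\ge c\rho_n$. ∎

### Proof of Theorem 2

Part (a) follows from Theorem 1(a) with $\eta$ small. For part (b) we use the following criterion.

**Lemma 8** *Suppose $p\to\infty$ and the GML estimates satisfy $\hat\Psi\le N\chi(\|\Sigma_*\|)+o(pK)$. Then they collapse.*

[Proof] Lemma 6 with $\bar a=1$ gives $\sum_k\min(Kb_k,1)^{1/4}=o(p)$. So for each fixed $\zeta>0$, only $o(p)$ indices have $Kb_k>\zeta$.

With $\Gamma=\Gamma(\delta_j)$, we have $P_j\delta_j\bar BP_j=P^{1/2}(\Gamma-\Gamma^2)P^{1/2}\preceq H_j$. Together with (4), (12) and (16), this gives
$$\sum_kJ(\hat f_k)/b_k=\sum_jz_j^TV_j^{-1}d_jBV_j^{-1}z_j\le2\mathcal B+4\hat{\mathcal A}\le CpK.$$
Therefore $\#\{k:J(\hat f_k)>\varepsilon\}\le o(p)+Cp\zeta/\varepsilon$. Since $\zeta$ is arbitrary, the estimates collapse. ∎

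The signal has rank one and $p\le Cn^{4/5}x_n$. As $x_n\to\infty$, (17) gives
$$\hat\Psi\le N\log(1+Cp)+o(pK)\le\tfrac45N\log n+o(pK). \tag{19}$$
By hypothesis, this is at most $(1-\eta)K\tau_n$ for some $\eta>0$ and all large $n$. Take $\zeta$ from Lemma 7.

We claim that (18) holds for some fixed $m$ and all large $n$. Let $g_{n,m}$ be the natural spline formed from the linear part and the first $m$ coefficients of $g$. Its roughness is the left side of (18), and its mean squared distance from $g$ at the design points is at most $CQm^{-4}$. If the claim failed, there would be a sequence with $m,n\to\infty$ along which $J(g_{n,m})<(1-\zeta)Q$. This sequence is bounded in $W_2$, so a subsequence converges weakly in $W_2$ and uniformly. The limit must be $g$. Weak lower semicontinuity then gives $J(g)\le(1-\zeta)Q$, a contradiction.

Lemma 7 now gives $L_n\ge c$. By Lemma 5, this forces $\|\Sigma_*\|\ge cn^{4/5}$, and hence
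$$N\chi(\|\Sigma_*\|)\ge\tfrac45N\log n-CN.$$
Since $N=o(pK)$, (19) verifies the condition of Lemma 8. ∎

### Proof of Theorem 3

By Lemma 8 it suffices to show that $\hat\Psi=o(pK)$. In case (a), at most $r$ of the $\mu_i$ are nonzero. Thus (17) gives $\hat\Psi\le CNr\log n+o(pK)=o(pK)$.

In case (b), divide $[0,1]$ into $l$ equal intervals. By Taylor's theorem, every $f_k$ is uniformly within $Cl^{-\nu}$ of a piecewise polynomial of degree $\nu-1$. These piecewise polynomials form a space of dimension $\nu l$. The matrix $(\theta_{jk})$ is therefore within Frobenius distance $C\sqrt{np}\,l^{-\nu}$ of a matrix of rank at most $\nu l$, so
$$\sum_{i>\nu l}\mu_i\le Cpl^{-2\nu},\qquad l\ge1.$$
Since the $\mu_i$ decrease and $\mu_1\le Cp$, it follows that $\mu_i\le Cpi^{-2\nu-1}$. Hence
$$\sum_i\log(1+C\mu_i)\le\int_0^\infty\log(1+Cpv^{-2\nu-1})\,dv\le Cp^{1/(2\nu+1)}.$$
The condition on $p$ is equivalent to $Np^{1/(2\nu+1)}=o(pK)$, and (17) completes the proof. ∎

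### Proof of Theorem 4

We have $\sum_{j>N/2}|\theta_j|^2\le Cpn^{-3}$. The Gaussian singular value bound quoted after (10) therefore gives $\|\tilde S-\Sigma_0\|\to0$ in probability. With probability tending to one, the pair $(S,I/K)$ satisfies (9), and by (15) it has $\Psi\le CpK$. Lemma 1 then shows that every capped GML estimate has $\Psi\le CpK$. Constraint (9) implies $\|\Sigma_*\|\le C$, and Lemma 5 gives the result. ∎
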